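# Sequential Choice Bandits under Marketing Fatigue When Some Users Leave Silently

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sends too many unwanted messages loses users. The sequential choice bandit of Cao and Sun charges a penalty for each loss, and it admits regret of order $\sqrt T$ when every departure is observed. We study what happens when a fraction of the departing users, at most $\sigma$, simply stop reading. The platform then cannot observe its own payoff. For every fixed $\sigma>0$ and every fixed positive penalty, we determine the minimax regret with $N$ messages and $T\ge N$ users, up to logarithmic factors. It is $\sqrt{NT}+T^{2/3}$ for geometric patience, $N^{1/3}T^{2/3}$ for mixtures of geometric distributions, and $N^{1/3}T^{2/3}+T^{3/4}$ for arbitrary patience. The lower bounds hold however small $\sigma$ is. The upper bounds are attained by algorithms that never observe an abandonment.

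## 1 Introduction

A user who is tired of a firm's emails can unsubscribe, or she can stop reading. Marketers call these overt and silent churn, and both occur in the same customer base (Ascarza et al., 2018). The firm loses the user either way, but only overt churn leaves a record.

Cao and Sun (2019) introduced the sequential choice bandit (SC-Bandit) to weigh the revenue from further messages against the cost of losing users. They proved a regret bound of $O(N\sqrt{T\log T})$ for geometric patience. Their estimators count abandonments, so they need all churn to be overt. We ask how well a platform can learn when to stop messaging if its record of abandonments may be incomplete.

Three difficulties arise. First, the penalty is hidden, so repeating a sequence does not reveal its payoff. Second, the platform does not know which messages were read. Third, to check that a user is still present it must send another message. She may rarely accept that message, and it may itself drive her away.

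We obtain the following rates for all $2\le N\le T$.

| Patience distribution | Minimax regret, up to logarithmic factors |
|---|---|
| Geometric | $\sqrt{NT}+T^{2/3}$ |
| Decreasing mass function, including all geometric mixtures | $N^{1/3}T^{2/3}$ |
| Arbitrary | $N^{1/3}T^{2/3}+T^{3/4}$ |

These results (Theorems 9, 12 and 14) have four consequences.

1. Square-root regret is lost even if 99% of abandonments are reported. In the worst case, such reports improve the regret by at most constant and logarithmic factors.
2. Under geometric patience, the price of silence does not grow with $N$. When $N\ge T^{1/3}$, a polynomial-time algorithm that sees only acceptances nearly matches the lower bound for fully observed abandonment.
3. Heterogeneous users change the rate. Two geometric types already force $N^{1/3}T^{2/3}$.
4. Under arbitrary patience the exponent of $T$ is exactly $3/4$, even with two messages.

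## 2 Literature review

**Bandits with abandonment.** The SC-Bandit extends cascading bandits (Kveton et al., 2015). Wang and Tulabandhula (2019) analyze Thompson sampling for it, and Cao et al. (2020) allow multiple clicks and content fatigue. Both observe where the user exits. Chen et al. (2021) learn a general attention span that is censored by purchases, with no abandonment penalty. We know of no published regret bound for this family of models that charges for unobserved abandonments.

**Learning from clicks.** Hidden examination is standard in learning to rank, where the reward itself is observed. We adapt several ideas from that literature:

- exposure-corrected click counts (Lagrée et al., 2016);
- comparison of items by random shuffling (Zoghi et al., 2017; Lattimore et al., 2018);
- moving an item to measure a position effect (Joachims et al., 2017);
- weighting errors by the probability of reaching an item (Wang and Chen, 2017);
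- variance-aware confidence bounds (Vial et al., 2022).

**Latent attrition.** Inferring whether customers are still active is a classical estimation problem (Schmittlein et al., 1987). Geometric mixtures are a standard model of heterogeneous retention (Fader and Hardie, 2007). In our problem, the measurements also cause attrition.

**Partial monitoring.** Finite games with hidden payoffs have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). Lattimore (2022) constructs infinite games with every exponent in $[1/2,1]$. The finite classification does not cover our model, because preferences and patience are restricted to be independent.

## 3 Model

There are $N$ messages and $T$ independent users, where $2\le N\le T$. The horizon, the revenues $r_i\in[0,1]$ and the abandonment cost $c\in(0,1]$ are known. Each user is offered a sequence $S=(s_1,\dots,s_m)$ of distinct messages, possibly empty.

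**Abandonment distribution.** A user has patience $W\in\{1,2,\dots,\infty\}$, with unknown survival function $G_k=P(W\ge k)$. Patience is *geometric* if $G_k=q^{k-1}$, where $q=1-p$. It is *decreasing* if $P(W=k)$ is nonincreasing over finite $k$.

**Sequential choice model.** A user likes message $i$ with unknown probability $u_i$, its *valuation*. Likes are independent of one another and of $W$. We assume $u_i\le\bar u$ for a fixed known $\bar u\in[3/4,1)$. If the first message she likes is at a position $k\le W$, she accepts it and the platform earns $r_{s_k}$. Otherwise she abandons at cost $c$ if $W\le m$, and stays if $W>m$.

For a set $B$, write $u(B)=\sum_{i\in B}u_i$ and $\Pi(B)=\prod_{i\in B}(1-u_i)$. Then
$$(1-\bar u)^{u(B)/\bar u}\le \Pi(B)\le e^{-u(B)}.$$
In particular, $u(B)\le2$ implies $\Pi(B)\ge\rho:=(1-\bar u)^{2/\bar u}$. Write $[k]=\{1,\dots,k\}$. For a given sequence, let
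$$\Pi_k=\prod_{j<k}(1-u_{s_j}),\qquad A_k=G_k\Pi_k,\qquad P_k=A_ku_{s_k}.$$
Position $k$ is reached with probability $A_k$ and accepted with probability $P_k$.

**Payoff optimization problem.** The abandonment probability is $1-\sum_kP_k-A_{m+1}$, so the expected payoff is
$$U(S;u,G)=\sum_{k=1}^m(r_{s_k}+c)P_k+cA_{m+1}-c.\tag{3.1}$$
Let $V_K(u,G)=\max_{|S|\le K}U(S;u,G)$.

The benchmark is $V^*=V_N$ for the geometric class and $V^*=V_{N-1}$ for the other two classes. In those classes, silent abandonment after position $N$ leaves no trace in any observation, so the payoff of a full-length sequence cannot be identified. The platform may still offer such sequences.

**Feedback and regret.** A user who abandons at position $k$ does so silently with an unknown probability $\sigma_k\le\sigma$. Otherwise she announces it. The platform sees acceptances and announcements, together with their positions, and nothing else. Cao and Sun's model is the geometric case with $\sigma=0$. The regret is
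$$Reg(T)=E\sum_{t=1}^T\big(V^*-U(S^t;u,G)\big).$$

**Conventions.** Let $\ell=\log(eT)$. In Sections 4–7, all constants, including those in $\lesssim$, depend only on $\bar u$, and we assume $T\ge4$. Our algorithms use $O(T^2)$ confidence statements. We choose the constants so that each fails with probability at most $T^{-4}$. Failures then add $O(1)$ to the regret, and we argue on the event that none occurs. If the horizon ends during an experiment, the algorithm stops and the stated bounds still apply.

## 4 Properties of the optimal sequence

**Lemma 1.** *The following hold for every $G$ and all valuations $u,v\in[0,1]^N$.*

*(a) Deleting messages from $S$ lowers its payoff by at most twice the probability that one of them is accepted under $S$.*

*(b) If $u\le v$, then $V_K(u,G)\le V_K(v,G)$.*

*(c) With $A_k$ computed under $u$,*
$$|U(S;v,G)-U(S;u,G)|\le2\sum_kA_k|v_{s_k}-u_{s_k}|.$$

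*Proof.* Realized payoffs lie in $[-1,1]$.

(a) Offer both sequences to the same user. If she accepts a retained message under $S$, or stays without accepting, she does the same under the shorter sequence. If she abandons under $S$, her payoff is already the lowest possible.

(b) It suffices to raise one coordinate $i$. The payoff of $S$ is affine in that coordinate, so its value at $u_i$ is at most the larger of its values at $0$ and $v_i$. By (a), the value at $0$ is at most the payoff of $S$ with $i$ deleted. Both candidates are at most $V_K(v,G)$.

(c) Couple the likes so that they differ on message $i$ with probability $|v_i-u_i|$. The outcomes agree unless the user with valuations $u$ reaches a message on which they differ. ∎

**Lemma 2 (Cao and Sun, 2019, Theorem 1).** *Suppose patience is geometric and valuations are positive. An optimal sequence lists the messages with positive score*
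$$\theta_i=\frac{r_iu_i-cp(1-u_i)}{1-q(1-u_i)}$$
*in decreasing order of score.*

A positive score implies $u_i>cp/2$. Their exchange argument also shows that any fixed set is best ordered by score, since replacing adjacent $(i,j)$ by $(j,i)$ changes the payoff by a nonnegative multiple of $\theta_j-\theta_i$. Under geometric patience, dynamic programming over the sorted list therefore computes $V_K$ in polynomial time.

## 5 Online learning with a calibrated distribution

Our algorithms first estimate the relevant part of $G$ and then learn the valuations. We begin with the second task. Let $\Pi_k^*=\max\{\Pi(F):|F|=k-1\}$, which is nonincreasing in $k$.

**Definition 3.** An *$\epsilon$-calibration* is a length $K\le N$ together with numbers $1=\hat G_1\ge\dots\ge\hat G_{K+1}\ge0$ such that
$$V_K(u,G)\ge V^*-\epsilon,\qquad |\hat G_k-G_k|\,\Pi_k^*\le\epsilon\quad\text{for all }k\le K+1.$$

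### 5.1 Algorithm

Let $Y$ be the accepted position, with $Y=\infty$ if there is none. We replace the hidden indicator of reaching position $k$ by
$$X_k=\hat G_k-\mathbf 1\{Y<k\}\,\frac{\hat G_k}{\hat G_Y},$$
where $0/0=0$. Monotonicity of $\hat G$ gives $|X_k|\le1$, however small $\hat G_Y$ is.

**Lemma 4 (Nearly unbiased exposure).** *For an $\epsilon$-calibration and $k\le|S|\le K$, we have $|EX_k-A_k|\le\epsilon(1+u(S))$.*

*Proof.* Since $\Pi_k=1-\sum_{j<k}\Pi_ju_{s_j}$,
$$EX_k-A_k=(\hat G_k-G_k)\Pi_k+\sum_{j<k}\frac{\hat G_k}{\hat G_j}(\hat G_j-G_j)\Pi_ju_{s_j}.$$
Apply Definition 3 to each term. ∎

Let $\beta=(\ell+2)\epsilon$, and let $L=C\ell$ for a large constant $C$.

> **Algorithm 1.** Start with $v_i=1$ and $n_i=x_i=y_i=0$. For each user:
>
> 1. Find a sequence attaining $V_K(v,\hat G)$. If the running sum of its $v_i$ reaches $\ell$, cut it after the first such position. Offer the result $S^t$.
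> 2. For each offered message $i=s_k$, add $1$ to $n_i$, add $X_k$ to $x_i$, and add $\mathbf 1\{Y=k\}$ to $y_i$.
> 3. Put $d_i=x_i-\sqrt{Ln_i}-\beta n_i$. If $d_i>0$, replace $v_i$ by $\min\{v_i,(\sqrt{y_i}+\sqrt L)^2/d_i\}$.

### 5.2 Regret bound

**Theorem 5.** *Given an $\epsilon$-calibration with $\epsilon\ge1/T$, Algorithm 1 has regret $O(\ell^2\sqrt{NT}+\ell^3\epsilon T)$.*

*Proof.* Let $A_{i,t}$ be the probability that message $i$ is reached under $S^t$, and let $a_i$ be its running sum over past users.

*Confidence bounds.* The acceptance indicator of $i$ has conditional mean $u_iA_{i,t}$. Freedman's inequality, with a union bound over dyadic ranges of $u_ia_i$, gives $|y_i-u_ia_i|\lesssim\sqrt{\ell u_ia_i}+\ell$. Hence at all times
$$|\sqrt{y_i}-\sqrt{u_ia_i}|\le\sqrt L.\tag{5.1}$$
By the Azuma–Hoeffding inequality, $x_i$ is always within $\sqrt{Ln_i}$ of the sum of its conditional means.

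Suppose $u\le v$ has held so far. Every offered sequence then has $u(S^t)\le\ell+1$, so Lemma 4 gives
$$a_i-2\sqrt{Ln_i}-2\beta n_i\le d_i\le a_i.\tag{5.2}$$
By (5.1) and (5.2), the next update preserves $u\le v$. By induction, these inequalities hold throughout.

*Regret of one user.* If $|S|\le K$, $v'\ge u$ and $v'(S)\le\ell+1$, then (3.1) and Definition 3 give
$$|U(S;v',\hat G)-U(S;v',G)|\le2\beta.$$
Cutting a sequence once its total valuation reaches $\ell$ loses at most $2/T$, by Lemma 1(a). Apply these two facts first under $u$ and then under the current vector $v$. Together with Lemma 1(b), they give
$$V^*\le V_K(u,\hat G)+O(\beta)\le V_K(v,\hat G)+O(\beta)\le U(S^t;v,G)+O(\beta).$$
Write $v_{i,t}$ for the value used for user $t$. By Lemma 1(c), her regret is at most
$$2\sum_iA_{i,t}(v_{i,t}-u_i)+O(\beta).$$

*Summation.* Let $M_i=\sum_t v_{i,t}\mathbf 1\{i\in S^t\}$. The cutting rule ensures $\sum_iM_i\le(\ell+1)T$. Because $v_i$ never increases, $u_ia_i\le v_in_i\le M_i$ at all times.

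The update rule and (5.1) give $v_id_i\le(\sqrt{u_ia_i}+2\sqrt L)^2$. Combining this with (5.2),
$$(v_i-u_i)a_i\le D_i:=6\sqrt{LM_i}+4L+2\beta M_i.$$
Also $v_i-u_i\le1\le D_i$, so $v_i-u_i\le2D_i/(1+a_i)$. Since $z\le2\log(1+z)$ on $[0,1]$,
$$\sum_t\frac{A_{i,t}}{1+\sum_{s<t}A_{i,s}}\le2\log(1+T).$$
The regret is therefore $O(\ell\sum_iD_i+\beta T)$. Cauchy–Schwarz gives $\sum_i\sqrt{M_i}\le\sqrt{N(\ell+1)T}$, which completes the proof. ∎

## 6 Learning under geometric patience

Fix a power of two $\delta\in[1/T,1/4]$. Calibration needs unattractive messages to carry a user deep into a sequence, and attractive messages to test whether she is still there. We first find both kinds, by a method that works for every $G$.

### 6.1 Sorting the messages

**Lemma 6.** *Using $O(\ell^2N/\delta)$ users, we can relabel the messages and identify an initial segment $R$ of "residual" messages such that:*

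*(a) If $i<j$ and $j\notin R$, then $u_i\le2u_j$ and $1-u_i\ge(1-u_j)^2$.*

*(b) Under every sequence, a residual message is accepted with probability at most $\delta/2$.*

*(c) If $k\le N$ and $G_k\ge\delta$, then $\Pi([k])\ge(\Pi_{k+1}^*)^2/2$.*

*(d) For every interval $I$ of labels, we know a number $w(I)$ with*
$$\max\{u(I),\delta\}\le w(I)\le2\max\{u(I),\delta\}.$$

*Proof.* Offer a uniformly random ordering of a pool $B$, and let $\phi_i$ be the probability that $i$ is accepted. Let $h$ have the largest valuation in $B$. For $i\ne h$, condition on the two positions occupied by $\{i,h\}$ and on the order of the other messages. Averaging gives
$$\phi_h=u_h\big(\alpha_1+\alpha_2(1-u_i)\big),\qquad \phi_i=u_i\big(\alpha_1+\alpha_2(1-u_h)\big).$$
Here $2\alpha_1\ge2\alpha_2$ are the probabilities of reaching the earlier and the later position when neither message is liked. Thus $\phi_h-\phi_i=(\alpha_1+\alpha_2)(u_h-u_i)\ge0$. Moreover, $\phi_h$ lies between $u_h(\alpha_1+\alpha_2)/2$ and $u_h(\alpha_1+\alpha_2)$. When $u_h>0$, it follows that
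$$1-\frac{u_i}{u_h}\le1-\frac{\phi_i}{\phi_h}\le2\Big(1-\frac{u_i}{u_h}\Big).\tag{6.1}$$

Put $\gamma=(1-\bar u)/4$ and start with all messages in the pool. In each phase, offer $O(\ell N/\delta)$ random orderings. Chernoff bounds give empirical frequencies satisfying
$$|\hat\phi_i-\phi_i|\le\tfrac{\gamma}{20}\max\{\phi_i,\delta/N\}.$$
Stop if the pool is empty or $\max_i\hat\phi_i<\delta/(4N)$, and call the remaining pool $R$. Otherwise remove every $i$ with $\hat\phi_i\ge(1-\gamma)\max_j\hat\phi_j$.

In a phase that does not stop, $\phi_h\ge\delta/(5N)$, so all errors are at most $\gamma\phi_h/4$. A removed message has $\phi_i\ge(1-2\gamma)\phi_h$, and a retained one has $\phi_i\le(1-\gamma/2)\phi_h$. By (6.1), removed messages satisfy $u_h\le(2-\bar u)u_i$ and retained ones satisfy $u_i\le(1-\gamma/4)u_h$. Since $u_h\ge\phi_h\ge\delta/(5N)$, there are $O(\ell)$ phases.

(a) Label $R$ first, followed by the other messages in reverse order of removal. For $i<j$ with $j\notin R$, this gives $u_i\le(2-\bar u)u_j\le(2-u_j)u_j$.

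(b) Suppose $R$ is nonempty. In the last phase $\phi_h\le\delta/(2N)$, and therefore
$$E\big[1-(1-u_h)^{\min\{W,|R|\}}\big]=\sum_{k\le|R|}G_k(1-u_h)^{k-1}u_h\le|R|\phi_h\le\delta/2.$$
The first $W$ positions of any sequence contain at most $\min\{W,|R|\}$ residual messages. The left side thus bounds the probability in (b).

(c) Let $b=\min\{k,|R|\}$. Applying (b) to $(1,\dots,b)$ gives $G_k(1-\Pi([b]))\le\delta/2$, so $\Pi([b])\ge1/2$. Take any set $F=\{f_1<\dots<f_k\}$. For $b<i\le k$, we have $f_i\ge i>|R|$, so $1-u_i\ge(1-u_{f_i})^2$. Multiplying gives $\Pi([k])\ge\Pi(F)^2/2$.

(d) Offer each message alone $O(\ell/\delta)$ times. The empirical sums satisfy $|\hat u(I)-u(I)|\le\frac14\max\{u(I),\delta\}$. Take $w(I)=\frac43\max\{\hat u(I),\delta\}$. ∎

### 6.2 Algorithm

Now let patience be geometric, with $q=e^{-\lambda}$ and $\lambda\in[0,\infty]$. For a power of two $m\le N/2$, define
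$$F_m=(1,\dots,m),\qquad Q_m=(N-m+1,\dots,N),\qquad w_m=\min\{1,w(Q_m)\}.$$
Let $m_0$ be the largest such $m$ with $w(F_m)\le2$; the value $m=1$ always qualifies. Then $\Pi(F_m)\ge\rho$ for all $m\le m_0$. Matching labels from the top and using Lemma 6(a) gives
$$u(B)\le2u(Q_m)\quad\text{whenever } B\cap R=\emptyset\text{ and }|B|\le m.\tag{6.2}$$

Put $z_1=p$, and $z_m=\min\{1,m\lambda\}$ for $m\ge2$. The next experiment measures $z_m$ without estimating the $m$ valuations one by one. This keeps $N$ out of the $T^{2/3}$ term.

**Lemma 7.** *Let $m\le m_0$, $w_m>2\delta$ and $0<\eta\le1$. We can estimate $z_m$ within $\eta$ using $O(\ell/(w_m\eta^2))$ users, each offered at most $2m$ messages.*

*Proof.* Offer $Q_m$ to half of the users, and $F_m$ followed by $Q_m$ to the rest. Let $\kappa$ be the acceptance probability of $Q_m$ alone. By memorylessness, a user in the second group accepts a message of $Q_m$ with probability $A\kappa$, where $A=q^m\Pi(F_m)$.

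Let $\eta'$ be a sufficiently small constant multiple of $\eta$. Bernstein's inequality gives estimates of $\kappa$ and $A\kappa$ with errors at most $\eta'\max\{\kappa,w_m\}$. The second group also estimates all partial sums of $P_1,\dots,P_m$ within $\eta'$. By Lemma 6(d), $u(Q_m)\ge w_m/2$.

If $m=1$, then $\kappa\ge w_1/2$, so the ratio of the two estimates gives $A$ within $O(\eta')$. Use $q=A/(1-P_1)$ and clip the estimate to $[0,1]$.

Let $m\ge2$. If $m\lambda\le1$, then $\kappa\ge e^{-1}(1-e^{-w_m/2})\ge w_m/8$. So if $\hat\kappa<w_m/16$, we correctly output $1$. Otherwise $\kappa\ge w_m/32$, and we again know $A$ within $O(\eta')$. Define
$$g(z)=Ae^z+\sum_{k\le m}P_ke^{z(k-1)/m}.$$
By summation by parts, its empirical version $\hat g$ is uniformly within $O(\eta')$ of $g$ on $[0,1]$. With $\xi=e^{z-m\lambda}$,
$$g(z)=\Pi(F_m)\,\xi+\sum_{k\le m}\Pi_ku_k\,\xi^{(k-1)/m}.$$
The coefficients sum to one, and the first is at least $\rho$. Hence $g(z)\le1-\rho\eta/2$ for $z\le m\lambda-\eta$, and $g(z)\ge1+\rho\eta$ for $z\ge m\lambda+\eta$.

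Output the largest $z\in[0,1]$ with $\hat g(z)\le1$, or $0$ if there is none. The two inequalities place this output within $\eta$ of $z_m$. ∎

Long experiments are costly when fatigue is severe, so we shorten them as soon as severe fatigue is detected. Define
$$\tau_1=8w_1/c,\qquad \tau_m=\min\{1/2,\,8w_m/c\}\ \ (m\ge2),\qquad K_m=\lceil8m\ell\rceil.$$

> **Algorithm 2.** Run Lemma 6. Then, for the levels $m=m_0,m_0/2,\dots,1$:
>
> 1. If $w_m\le2\delta$, return $K=0$.
> 2. For $\eta=1/4,1/8,\dots,\delta$, obtain an estimate $\hat z$ from Lemma 7. As soon as $\hat z-\eta\ge\tau_m$, reject this level and move to the next.
> 3. If the level was not rejected, return $K=\min\{N,K_m\}$ and $\hat G_k=\hat q^{\,k-1}$. Here $\hat q=e^{-\hat z/m}$ if $m\ge2$, and $\hat q=1-\hat z$ if $m=1$.
>
> If every level is rejected, return $K=0$.

### 6.3 Regret bound

**Lemma 8.** *If Algorithm 2 reaches level $m$, then $V_{K_m}\ge V^*-3\delta$ and $V^*\lesssim\ell w_m$.*

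*Proof.* Let $S^+$ be the sequence given by Lemma 2 for the non-residual messages. Each of its messages has $u_i>cp/2$. By Lemmas 1(a) and 6(b), its payoff is at least $V^*-\delta$. We claim that $S^+$ either has length at most $K_m$ or reaches position $K_m+1$ with probability at most $1/T$.

Suppose $m=m_0$. If $m>N/4$, then $K_m\ge N$. Otherwise maximality of $m_0$ gives $u([2m])>1$. By Lemma 6(a), every non-residual label above $2m$ then has valuation at least $1/(4m)$. Any $K_m$ messages of $S^+$ thus have total valuation at least $\ell$, proving the claim.

Suppose $m<m_0$. Level $2m$ was rejected, so $2m\lambda\ge\tau_{2m}$. If $2m\lambda\ge1/2$, then $q^{K_m}\le1/T$. Otherwise $8w_{2m}/c\le2m\lambda<1/2$, which implies $w_{2m}\ge u(Q_{2m})$ and $p\ge\lambda/2$. Any $2m$ messages of $S^+$ would have total valuation greater than
$$mcp\ge mc\lambda/2\ge2u(Q_{2m}),$$
contradicting (6.2). Hence $|S^+|<2m$, and the claim holds again.

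Cutting $S^+$ after $K_m$ messages therefore loses at most $2/T\le2\delta$. By (6.2), the cut sequence earns $O(\ell u(Q_m))$. Since $V^*\le1$ and $w_m\ge\delta$, we obtain $V^*\lesssim\ell w_m$. ∎

**Theorem 9.** *Under geometric patience, Algorithm 2 followed by Algorithm 1 uses only acceptances, runs in polynomial time and has regret*
$$O\big(\ell^4(\sqrt{NT}+T^{2/3})\big).$$

*Proof.* We first check that each exit of Algorithm 2 gives an $O(\ell\delta)$-calibration.

- At step 1, Lemma 8 gives $V^*\lesssim\ell\delta$.
- If level $1$ is rejected, then $cp\ge8w_1$. Every non-residual message has $u_i\le2w_1\le cp/4$, so $S^+$ is empty and $V^*\le\delta$.
- At step 3 with $m\ge2$, we have $z_m<1/2+2\delta\le1$. Thus $z_m=m\lambda$, and $\lambda$ is estimated within $\delta/m$. With $m=1$, $q$ is estimated within $\delta$. In both cases $|\hat G_k-G_k|\le K\delta/m\lesssim\ell\delta$ for $k\le K+1$. Lemma 8 supplies the condition on $V_K$.

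Consider the experiment at $(m,\eta)$. Either $\eta=1/4$ or the preceding test was passed, so $z_m\le\tau_m+4\eta$. Each user abandons with probability at most $1-q^{2m}\le2z_m$. By Lemma 8, her regret is at most
$$V^*+2cz_m\lesssim\ell w_m+\eta.$$
Since $w_m,\eta\ge\delta$, the experiment costs
$$O\Big(\frac{\ell}{w_m\eta^2}(\ell w_m+\eta)\Big)=O(\ell^2/\delta^2).$$
There are $O(\ell^2)$ experiments. Adding the costs from Lemma 6 and Theorem 5 gives
$$Reg(T)\lesssim\ell^4\big(N/\delta+\delta^{-2}+\sqrt{NT}+\delta T\big).$$
Choose $\delta$ within a constant factor of $\max\{\sqrt{N/T},T^{-1/3}\}$. Since $\hat G$ is geometric, the optimization in Algorithm 1 is solved by the dynamic program of Section 4. ∎

## 7 General abandonment distributions

Without memorylessness, the survival function must be measured position by position. Random orderings measure many positions at once.

**Lemma 10.** *Let $B$ contain $b$ messages, with $u(B)>0$. Let $1\le m\le b$ and $n\ge C\ell$. Using $2nb$ users, each offered at most $m$ messages, we can estimate $G_1,\dots,G_m$ with errors*
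$$O\left(\sqrt{\frac{\ell}{n\,\Pi(B)\min\{1,u(B)\}}}\right).$$

*Proof.* Offer $nb$ uniformly random orderings of $B$, each cut after position $m$. Position $k\le m$ is accepted with probability $G_k\psi_k$, where $\psi_k$ is the probability that the first liked message is at position $k$. We have $\psi_k\ge\Pi(B)u(B)/b$.

Next, offer each message of $B$ alone $n$ times. Combining the $j$th responses to all messages gives a sample of the set $Z\subseteq B$ that one user likes. These $n$ samples are independent and unaffected by fatigue.

Let $f_k(Z)$ be the probability that a random ordering first meets $Z$ at position $k$. Then $Ef_k(Z)=\psi_k$ and $f_k(Z)\le|Z|/b$. Given that the first liked message is at position $k$, the later likes are still independent, so the conditional mean of $|Z|$ is at most $1+u(B)$. Therefore
$$Ef_k(Z)^2\le\psi_k(1+u(B))/b.$$

From $n\ge C\ell$ independent samples of variance $s^2$, the median-of-means estimator has error $O(s\sqrt{\ell/n})$ with probability at least $1-T^{-4}$ (Lugosi and Mendelson, 2019). Apply it to estimate $\psi_k$ and $G_k\psi_k$. Both errors, divided by $\psi_k$, are
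$$O\left(\sqrt{\frac{\ell(1+u(B))}{nb\psi_k}}\right).$$
Take the ratio of the estimates and clip it to $[0,1]$. If the displayed quantity exceeds a small constant, the claimed bound holds trivially. ∎

**Lemma 11.** *After Lemma 6, an $O(\ell\delta)$-calibration can be obtained with regret $O(\ell^2(N\delta^{-2}+\delta^{-3}))$. For decreasing patience, the term $\delta^{-3}$ can be omitted.*

*Proof.* We first explain how to enforce monotonicity. Suppose estimates $\tilde G_k\in[0,1]$, with $\tilde G_1=1$, satisfy
$$|\tilde G_k-G_k|\Pi_k^*\le\epsilon\quad\text{whenever }2\le k\le K+1\text{ and }G_{k-1}\ge\delta.\tag{7.1}$$
Set $\hat G_k=\min_{j\le k}\tilde G_j$, and let $k_0$ be the first index with $G_{k_0}<\delta$, or $\infty$ if there is none. Since $G$ and $\Pi^*$ are nonincreasing, $\hat G_k$ obeys the bound in (7.1) for $k\le k_0$. For $k>k_0$, both $G_k$ and $\hat G_k$ lie in $[0,\delta+\epsilon/\Pi_k^*]$. Thus $|\hat G_k-G_k|\Pi_k^*\le\epsilon+\delta$ throughout.

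It remains to choose $K$ and establish (7.1). Let $w=w([N])$, so that $V^*\le w$. If $w\le2\delta$, return $K=0$. Two cases remain.

**Case 1: $w>2$.** Take $K=N-1$. Scan the labels in order, closing a block $I$ as soon as $w(I)>2$. Every block has total valuation at most $3$. Every closed block has total valuation above $1$, and the first block is closed.

Let $B_j$ be the union of the first $j$ blocks. For each block with $j\le\lceil2\ell\rceil$, apply Lemma 10 to $B_j$ with $m=|B_j|$ and $n=\lceil C\ell/\delta^2\rceil$. Use the resulting $\tilde G_k$ for the indices $k$ in block $j$. For such $k$ with $G_{k-1}\ge\delta$, Lemma 6(c) gives
$$\Pi(B_j)\gtrsim\Pi(B_{j-1})\ge\Pi([k-1])\ge(\Pi_k^*)^2/2.$$
The error is thus $O(\delta/\Pi_k^*)$, as required.

In later blocks, set $\tilde G_k=0$. There $\Pi([k-1])\le e^{-2\ell}$, so Lemma 6(c) gives $\Pi_k^*\le\delta$ whenever $G_{k-1}\ge\delta$. This case uses $O(\ell^2N/\delta^2)$ users.

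**Case 2: $2\delta<w\le2$.** Now $u([N])\ge w/2$ and $\Pi([N])\ge\rho$. Lemma 10 with $B=[N]$ estimates $G_1,\dots,G_m$ within $\eta$ at a regret of
$$O\Big(\frac{\ell N}{w\eta^2}\big(w+c(1-G_{m+1})\big)\Big).\tag{7.2}$$
This experiment measures survival only up to $G_m$, while its cost depends on $G_{m+1}$. We first locate a depth at which it is cheap.

Let $m^*\le N-1$ be the length of a sequence attaining $V^*$. A user who likes nothing and has $W\le m^*$ abandons it. Hence $0\le V^*\le w-c\rho(1-G_{m^*+1})$, and
$$1-G_{m^*+1}\le\eta^*:=w/(c\rho).$$
Put $\eta_j=2^{-j}$. Let $J$ be the largest $j\ge1$ with $\eta_j\ge\eta^*$, or $0$ if there is none. Then $J=O(\ell)$ and $\eta_J\le2\eta^*$.

Start at depth $h_0=N$. For $j=1,\dots,J$, estimate $G_1,\dots,G_{h_{j-1}}$ within $\eta_j$. Let $k_j\le h_{j-1}$ be the largest index whose estimate is at least $1-2\eta_j$, and set $h_j=k_j-1$. A depth of zero stays zero and requires no experiment.

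The selected index has $1-G_{k_j}\le3\eta_j$. Every $k\le\min\{h_{j-1},m^*+1\}$ passes the test. By induction,
$$1-G_{h_j+1}\le3\eta_j,\qquad h_j\ge m^*+1-j.$$
By (7.2), each step costs $O(\ell N/\delta^2)$. Finally, estimate $G_1,\dots,G_{h_J}$ within $\delta$. This also costs $O(\ell N/\delta^2)$, because $c(1-G_{h_J+1})\le6c\eta^*\lesssim w$.

At most $J$ relevant positions remain unmeasured.

- If $w(\{i\})\le2\delta$ for every $i$, return $K=\max\{h_J-1,0\}$. Cutting the optimal sequence to this length deletes at most $J$ messages. By Lemma 1(a), the loss is at most $4J\delta$.
- Otherwise we know a message $i$ with $u_i>\delta$. Put $K=\min\{N,h_J+J\}-1\ge m^*$. For each unmeasured $k\le K+1$, choose a sequence $F$ of $k-1$ other messages. When $F$ is followed by $i$, message $i$ is accepted with probability $G_k\Pi(F)u_i$. With $O(\ell/\delta^3)$ users, we estimate this probability and $u_i$, each within $\delta u_i$. With $O(\ell/\delta^2)$ samples of $Z$ as in Lemma 10, we estimate $\Pi(F)\ge\rho$ within $\rho\delta$. Division gives $G_k$ within $O(\delta)$. Summing over at most $J$ positions gives the stated cost.

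For decreasing patience, modify Case 2 by setting $h_j=k_j$. The induction now gives $h_j\ge m^*+1$. If $k_j=1$, then $m^*=0$ and we return $K=0$. Otherwise $P(W=k_j)\le P(W=1)\le1-G_{k_j}$, so $1-G_{h_j+1}\le6\eta_j$. The costs in (7.2) keep the same order. We return $K=h_J-1\ge m^*$, and no further positions need to be measured. ∎

**Theorem 12.** *There are policies that use only acceptances and have regret $O(\ell^4N^{1/3}T^{2/3})$ for decreasing patience and $O(\ell^4(N^{1/3}T^{2/3}+T^{3/4}))$ for arbitrary patience.*

*Proof.* Combine Lemmas 6 and 11 with Theorem 5. Take $\delta$ of order $(N/T)^{1/3}$ in the first case, and of order $\max\{(N/T)^{1/3},T^{-1/4}\}$ in the second. ∎

These policies solve the offline problem for a general $\hat G$ in Algorithm 1. We make no claim about the running time of that step.

## 8 Lower bounds

We now let the platform use announcements. The *gap* of a sequence $S$ is $V^*-U(S)$. For two instances $\nu,\nu'$, let $KL(S)$ be the divergence from the feedback distribution of $S$ under $\nu$ to that under $\nu'$. The following testing argument is standard.

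**Lemma 13.** *Suppose $\nu$ and $\nu'$ have the same known parameters, all gaps are nonnegative, and every sequence has gap at least $\Delta$ in one of the two instances. Every policy satisfies*
$$Reg_\nu(T)+Reg_{\nu'}(T)\ge\frac{\Delta T}{4}\exp\Big(-E_\nu\sum_tKL(S^t)\Big).$$

*Proof.* Let $\mathcal E$ be the event that at least half of the offered sequences have gap at least $\Delta$ in $\nu$. The two regrets sum to at least $\frac{\Delta T}{2}(P_\nu(\mathcal E)+P_{\nu'}(\mathcal E^c))$. Apply the Bretagnolle–Huber inequality $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-KL(P\|P')}$ and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). ∎

Let $x_j$ and $x'_j$ be the probabilities of the individual acceptance and announcement outcomes in the two instances. Suppose that seeing nothing has probability at least $1/4$ under $\nu'$. Bounding $KL$ by $\chi^2$, and applying Cauchy–Schwarz to the term for seeing nothing, gives
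$$KL(S)\le5\sum_j\frac{(x_j-x'_j)^2}{x'_j}.\tag{8.1}$$

**Theorem 14.** *Fix $c,\sigma\in(0,1]$. For all $2\le N\le T$, the worst-case regret of every policy is:*

*(a) $\Omega(\sqrt{NT})$ for geometric patience, even if all abandonments are announced;*

*(b) $\Omega(T^{2/3})$ for geometric patience, even if $\sigma_k$ does not depend on $k$;*

*(c) $\Omega(N^{1/3}T^{2/3})$ for mixtures of two geometric distributions;*

*(d) $\Omega(T^{3/4})$ for arbitrary patience.*

*The constants depend only on $c$ and $\sigma$.*

*Proof.* Let $\epsilon_0>0$ be sufficiently small in terms of $c$ and $\sigma$. In (b)–(d), the condition for (8.1) then holds.

**(a)** Let $\epsilon=\epsilon_0\sqrt{N/T}$, $W=1$ and $r_i=c$. In $\nu$, all valuations are $1/2-\epsilon$. Some message is placed first at most $T/N$ times in expectation. Raise its valuation to $1/2+\epsilon$ to obtain $\nu'$. Every nonempty sequence has gap $2c\epsilon$ in $\nu$, and the empty sequence has that gap in $\nu'$. The total divergence is $O(\epsilon^2T/N)=O(1)$. Apply Lemma 13.

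**(b)** Let $\epsilon=\epsilon_0T^{-1/3}$ and $p=\epsilon/N$. Give every message revenue $1$ and the valuation $u$ defined by
$$\frac{u}{1-u}=c(1+\sigma/2)p.$$
In $\nu$, the abandonment parameter is $p$ and all abandonments are announced. In $\nu'$, it is $p'=(1+\sigma)p$, and each abandonment is announced with probability $1/(1+\sigma)$.

Each reached message has expected payoff $(1-u)c\sigma p/2$ in $\nu$, and the negative of this in $\nu'$. Every position is reached with probability at least $1/2$. Thus sequences of length at most $N/2$ have gap $\Omega(\epsilon)$ in $\nu$, and longer ones have gap $\Omega(\epsilon)$ in $\nu'$.

Acceptances and announcements have total probability $O(\epsilon)$. At position $k$, their likelihood ratio is
$$\Big(\frac{1-p}{1-p'}\Big)^{k-1}=1+O(\epsilon).$$
By (8.1), $KL(S)=O(\epsilon^3)$ for every $S$. Lemma 13 gives regret $\Omega(\epsilon T)$.

**(c)** We hide a loss of users behind a rise in valuations. Let
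$$\epsilon=\epsilon_0(N/T)^{1/3},\quad p=\epsilon/N,\quad \gamma=\sigma\epsilon/2,\quad u=8\epsilon/N,\quad u'=(1+\gamma)u.$$
All valuations equal $u$ in $\nu$ and $u'$ in $\nu'$. For $k\ge2$, set
$$G_k=(1-\epsilon)(1-p)^{k-2},\qquad G'_k=\frac{G_k}{1+\gamma}\Big(\frac{1-u}{1-u'}\Big)^{k-1}.$$
The second distribution has mass $\epsilon+\gamma+O(\gamma\epsilon)$ at $1$, followed by a constant hazard $p(1-O(\gamma))\in[0,p]$. Both distributions are therefore mixtures of a geometric distribution and the point mass at $1$, which is itself geometric.

By construction, $A'_k=A_k/(1+\gamma)$ and $P'_k=P_k$ for all $k\ge2$.

Let $b_k$ and $b'_k$ be the probabilities of abandonment at position $k$. They do not depend on which messages are offered. We have $b'_1/b_1=1+\sigma/2+O(\gamma)$, and $b'_k/b_k=1+O(\gamma)$ for $k\ge2$. We can thus choose silent fractions at most $\sigma$ so that an announcement at position $k$ has probability $\min\{b_k,b'_k\}$ in both instances. Only acceptance at position $1$ then contributes to (8.1), and
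$$KL(S)=O(\gamma^2u)=O(\epsilon^3/N).$$

Give message $N$ revenue $0$ and every other message revenue $r$. Since $P_k$ is nonincreasing in $k$, no full-length sequence beats $(1,\dots,N-1)$ in either instance. All gaps are therefore nonnegative.

In $\nu$, the best payoff of a nonempty sequence is continuous in $r$. It is negative at $r=0$. At $r=1$, it is at least $\frac34(N-1)u-2\epsilon\ge\epsilon$. Choose $r$ so that it equals $c\gamma/8$. By (3.1), every nonempty sequence of length $m$ satisfies
$$U'(S)-U(S)=(r_{s_1}+c)\gamma u-\frac{c\gamma}{1+\gamma}A_{m+1}\le-\frac{c\gamma}{4}.$$
The empty sequence thus has gap $c\gamma/8$ in $\nu$, and every other sequence has at least that gap in $\nu'$. The total divergence is $O(1)$, so Lemma 13 gives regret $\Omega(\epsilon T)$.

**(d)** Let $\epsilon=\epsilon_0T^{-1/4}$. All revenues are $1$. Message $1$ has valuation $u$, where $u/(1-u)=c(1+\sigma/2)\epsilon$, and the other valuations are $0$.

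Set $P(W=1)=\epsilon$ in $\nu$ and $P(W=1)=(1+\sigma)\epsilon$ in $\nu'$. Abandonments at position $1$ are announced with probability $1$ and $1/(1+\sigma)$, respectively. In both instances $P(W=2)=1/2$, and abandonments at position $2$ are always announced. The remaining users have $W=\infty$.

The sequence $(1)$ has payoff $\Delta=(1-u)c\sigma\epsilon/2$ in $\nu$ and $-\Delta$ in $\nu'$. Other single messages have negative payoff. Sequences with two or more messages have payoff at most $u-c(1-u)/2\le-c/4$. So Lemma 13 applies with this $\Delta$.

Announcement probabilities agree in the two instances, and sequences of length at most one have identical feedback. For a longer sequence, the acceptance probabilities are of order $\epsilon$ and differ by $O(\epsilon^2)$. By (8.1), $KL(S)=O(\epsilon^3)$.

Under $\nu$, the expected number of longer sequences is at most $4Reg_\nu(T)/c$. Either $Reg_\nu(T)\ge T^{3/4}$, or the total divergence is $O(\epsilon^3T^{3/4})=O(1)$. In the second case, Lemma 13 gives regret $\Omega(\epsilon T)=\Omega(T^{3/4})$. ∎

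## 9 Conclusion

We determined the minimax regret of the SC-Bandit when some abandonments go unreported, up to logarithmic factors and jointly in $N$ and $T$. Any fixed share of silent churn raises the exponent of $T$ from $1/2$ to $2/3$ under geometric patience. Under arbitrary patience the exponent is $3/4$, because the message needed to measure fatigue can be both rarely accepted and costly to send.

Several questions remain. First, our lower bounds treat $c$ and $\sigma$ as constants, and the exact rates as they tend to zero are open. Second, our policies for non-geometric patience need an offline optimization oracle. Third, it is unknown how the rates change when valuations and patience depend on user features.
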